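# Peaked Bernstein–Schur Kernels: The Price of Nonnegative Attention Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The biased Yat-kernel $(x^\top w+b)^2/(\|x-w\|^2+\varepsilon)$ is *peaked* when $\varepsilon$ is small compared with the squared data radius $R^2$. Its known unbiased random features then either produce negative attention weights or have infinite variance. We determine the cost of avoiding both. First, a random projection to the plane gives a positive, unbiased feature for the normalized radial factor, with second moment at most $1+8R^2/\varepsilon$ in every dimension. Second, we prove matching lower bounds for all feature maps with nonnegative *inner products*, even if their coordinates are signed and dependent. For fixed $b/R^2>1$ and high dimension, the optimal width for normalized error $\tau$ is $\Theta(\tau^{-2}R^2/\varepsilon)$ for unbiased maps and $\Theta(\tau^{-2}\min\{R^2/\varepsilon,\tau^{-1}\})$ for biased ones. Without the sign constraint it is $\Theta(\tau^{-2})$. Third, the $O(d^2)$ modulation feature can be compressed to dimension-free width, keeping unbiasedness and nonnegative weights, if and only if $b>R^2$. For $0<b<R^2$ the least possible width is exactly $\binom{d+2}{2}$, so no coordinate can be saved. The results extend to all even polynomial degrees and all generalized inverse-multiquadric factors.

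## 1 Introduction

Kernel attention returns an average of value vectors, weighted by a kernel evaluated at the query and the keys. Replacing the kernel by an inner product $z(x)^\top z(w)$ of $M$-dimensional features makes the cost linear in the sequence length (Katharopoulos et al., 2020). The output is guaranteed to remain an average when these inner products are nonnegative. Otherwise the normalizer can vanish.

Two mechanisms are commonly used to secure the sign. *Positive random features* make every coordinate positive (Choromanski et al., 2021; Likhosherstov et al., 2022). *Self-tensoring* squares a signed sketch, which introduces bias and squares the width (Kacham et al., 2024). A lower bound covering both must allow signed coordinates and constrain only their inner products. The nuclear-norm bound of Otsuka et al. (2026) applies to all unbiased features, but it does not detect the sign constraint. Opazo (2026) proves exponential rank bounds for nonnegative kernel attention on three-token Boolean inputs. Our question is how much the sign constraint adds to the cost of approximating a given kernel.

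We study the family
$$
k(x,w)=\frac{(x^\top w+b)^q}{(\|x-w\|^2+\varepsilon)^\alpha},\qquad q\in\{0,2,4,\dots\},\quad \alpha,\varepsilon>0,\quad b\ge0. \tag{1}
$$
These are Bernstein–Schur kernels in the sense of Bouhsine (2026), and $(q,\alpha)=(2,1)$ is the Yat-kernel. That paper sketches the numerator, samples a Gaussian scale for the denominator, and applies Fourier features. Its estimator is unbiased and avoids the $O(d^2)$ size of the exact numerator, but its weights can be negative. Substituting the positive features of Choromanski et al. makes the variance infinite whenever $x^\top w\ge\varepsilon/8$, and the paper's third open question asks for a finite-variance replacement in this regime. The spherical scheme of Luna et al. (2026) has nonnegative weights but is biased.

The infinite variance disappears if the scale is realized as the squared length of a random planar projection. What remains is a factor $R^2/\varepsilon$, and our main result is that no feature map with nonnegative weights avoids it without bias. About $R^2/\varepsilon$ small clusters can be placed so that each interacts only weakly with all the others combined. Signed weights let the clusters share feature directions through cancellation. With nonnegative weights, their costs add.

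**Contributions.**

1. **A finite-variance estimator for the peaked regime.** It is unbiased and has nonnegative weights for every $b\ge0$ and $\varepsilon>0$ (Proposition 3.1, Corollary 3.2).
2. **The optimal width.** We give matching bounds, jointly in accuracy and sharpness, with and without bias (Theorem 4.1). The lower bounds come from a direct-sum inequality for nonnegative weights (Lemma 4.2).
3. **An exact threshold for sketching.** Dimension-free width is possible precisely when $b>R^2$. Below the threshold, the exact modulation feature has the least possible size (Theorem 4.3).

Section 2 defines the model, Section 3 builds the estimators, and Section 4 states the guarantees and their limits. The lower bounds are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb B$ be the closed ball of radius $R$ in $\mathbb R^d$, with $d\ge2$. Write
$$
r=\|x-w\|^2,\qquad f(r)=(1+r/\varepsilon)^{-\alpha},\qquad \kappa=(R^2+b)^q\varepsilon^{-\alpha},\qquad \Delta=(R^2/\varepsilon)^\alpha .
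$$
Thus $\kappa$ is the maximum of $k$ on $\mathbb B^2$, and $\Delta$ measures sharpness. The density of $\mathcal N(0,vI)$ is $\gamma_v$. The exact modulation feature $p$ satisfies $p(x)^\top p(w)=(x^\top w+b)^q$. It has $\binom{d+q}{q}$ coordinates for $b>0$ and $\binom{d+q-1}{q}$ for $b=0$. Constants $c,C>0$ depend only on $q$ and $\alpha$ unless stated otherwise.

### 2.2 Feature maps and nonnegative weights

A *feature map of width $M$* is a jointly measurable random map $z:\mathbb B\to\mathbb R^M$ with $\mathbb E\|z(x)\|^2<\infty$ for every $x$. Deterministic maps are included. As in Bouhsine (2026), one map serves both queries and keys, and $\widehat k(x,w)=z(x)^\top z(w)$. The map

- is *unbiased* if $\mathbb E\widehat k=k$ on $\mathbb B^2$;
- has *nonnegative weights* if almost surely $\widehat k\ge0$ on $\mathbb B^2$;
- has *error $\tau$* if $\mathbb E(\widehat k(x,w)-k(x,w))^2\le\tau^2\kappa^2$ for every pair.

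*Averaging $D$ draws* means concatenating $D$ independent copies and dividing by $\sqrt D$. This preserves the mean and nonnegativity of $\widehat k$ and divides its variance by $D$.

We use two standard Gaussian facts (Janson, 1997). A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_4\le3\|P\|_2$. If $X,Y$ are $\rho$-correlated standard Gaussian vectors and $F$ is square-integrable, then $\mathbb E\langle F(X),F(Y)\rangle=\sum_j\rho^j\|F^{=j}\|_2^2$, where $F^{=j}$ is the Hermite component of degree $j$.

## 3 Constructing Features with Nonnegative Weights

### 3.1 Step 1: The radial scale as a planar projection

If $G\in\mathbb R^{2\times d}$ has independent standard Gaussian entries, then $\|G(x-w)\|^2$ has the law of $r\chi_2^2$. Hence
$$
\mathbb E\,e^{-\|Gx-Gw\|^2/(2\varepsilon)}=\frac{\varepsilon}{\varepsilon+r}.
$$
The Gaussian kernel left to linearize lives in the plane, whatever $d$ is.

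For general $\alpha$, put $\ell=\lceil2\alpha\rceil$ and $g(r)=\varepsilon\bigl((1+r/\varepsilon)^{2\alpha/\ell}-1\bigr)$. This is a Bernstein function, so $g(\|x-w\|^2)$ is a squared Hilbert-space distance (Schoenberg, 1938). There is therefore a measurable centered Gaussian process that vanishes at $0$ and has increment variance $g(r)$. Let $U:\mathbb B\to\mathbb R^\ell$ consist of $\ell$ independent copies. Then
$$
\mathbb E\,e^{-\|U(x)-U(w)\|^2/(2\varepsilon)}=(1+g(r)/\varepsilon)^{-\ell/2}=f(r). \tag{2}
$$
When $2\alpha$ is an integer, $U(x)=Gx$ for a Gaussian $\ell\times d$ matrix.

### 3.2 Step 2: A positive radial feature

A Gaussian kernel is the overlap of two Gaussian bumps, and the overlap can be estimated by importance sampling, as in Scetbon and Cuturi (2020). Low-dimensional projections were used for density evaluation with polynomially decaying kernels by Backurs et al. (2018). Identity (2) combines the two devices without bias.

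Set $v=\varepsilon/4$ and $s=2g(R^2)+v$. Draw $Z\sim\mathcal N(0,sI_\ell)$ independently of $U$, and define
$$
\phi(x)=\sqrt{\frac{\gamma_v(Z-U(x))}{\gamma_s(Z)}},\qquad L=(s/v)^{\ell/2}\le8^{\ell/2}(1+R^2/\varepsilon)^\alpha .
$$
For the Yat-kernel, $L=1+8R^2/\varepsilon$ and
$$
\phi(x)=\sqrt L\,\exp\Bigl(-\frac{\|Z-Gx\|^2}{\varepsilon}+\frac{\|Z\|^2}{8R^2+\varepsilon}\Bigr),
$$
which costs $O(d)$ operations.

**Proposition 3.1 (Moments of the radial feature).** *For $x,w\in\mathbb B$,*
$$
\mathbb E\,\phi(x)\phi(w)=f(r),\qquad \mathbb E\,\phi(x)^2\phi(w)^2\le Lf(r),\qquad (\mathbb E\,\phi(x))^2\le2^\ell/L .
$$

*Proof.* Completing the square gives $\int\sqrt{\gamma_v(y-u)\gamma_v(y-u')}\,dy=e^{-\|u-u'\|^2/(8v)}$. The first claim follows from (2).

The second moment is a product of $\ell$ identical one-dimensional factors. Each equals $\int\pi(y,y)/\gamma_s(y)\,dy$, where $\pi$ is the joint density of
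$$
Y=U_1(x)+\sqrt v\,\xi,\qquad Y'=U_1(w)+\sqrt v\,\xi',
$$
and $\xi,\xi'$ are independent standard Gaussians. The difference $Y-Y'$ has variance $g(r)+2v$. Given $Y-Y'=0$, the midpoint is a centered Gaussian whose variance $h$ is at most its unconditional variance. So $h\le g(R^2)+v/2=s/2$. The factor therefore equals
$$
\frac1{\sqrt{2\pi(g(r)+2v)}}\int\frac{\gamma_h}{\gamma_s}
=\sqrt{\frac{s}{(g(r)+2v)(1-h/s)}}
\le\sqrt{\frac{s/v}{1+g(r)/\varepsilon}} .
$$
Taking the $\ell$-th power proves the second claim. Finally, $\mathbb E\phi(x)\le\sup\sqrt{\gamma_s}\int\sqrt{\gamma_v}=(4v/s)^{\ell/4}$. ∎

**Corollary 3.2 (Finite variance in the peaked regime).** *For every $b\ge0$, averaging $D$ draws of $\varepsilon^{-\alpha/2}\phi(x)p(x)$ gives an unbiased map with nonnegative weights and*
$$
\operatorname{Var}\widehat k(x,w)\le\frac{L\,k(x,w)^2}{D\,f(r)}\le\frac{L\kappa^2}{D}.
$$
*Fix a query $x$, any finite list of keys $w_j$ with $\sum_jk(x,w_j)>0$, and values with $\|v_j\|\le1$. The exact and estimated attention outputs satisfy*
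$$
\mathbb E\|\widehat o-o\|^2\le 4L(1+4R^2/\varepsilon)^\alpha/D .
$$

*Proof.* The variance bound is Proposition 3.1 multiplied by the squared modulation. With $k_j=k(x,w_j)$ and $\widehat k_j=\widehat k(x,w_j)$,
$$
\widehat o-o=\frac{\sum_j(\widehat k_j-k_j)(v_j-\widehat o)}{\sum_jk_j}.
$$
Nonnegative weights give $\|v_j-\widehat o\|\le2$. Apply Minkowski's inequality and $r\le4R^2$. ∎

### 3.3 Step 3: Sketching the modulation without negative weights

Squaring a linear sketch gives nonnegative weights with an upward bias. When $b>R^2$, the constant term leaves enough room to remove that bias. Set
$$
m=\Bigl\lceil\Bigl(\frac{b+R^2}{b-R^2}\Bigr)^2\Bigr\rceil-1,\qquad \lambda=(m+1)^{-1/2}.
$$
Let $y=Hx/\sqrt m$, where $H$ is a standard Gaussian $m\times d$ matrix, and define
$$
u(x)=\Bigl(b+\lambda(\|y\|^2-\|x\|^2),\ \ \sqrt{2b}\,y,\ \ \sqrt{1-\lambda^2}\,\bigl(yy^\top-\tfrac{\|y\|^2}{m}I\bigr)\Bigr).
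$$
The last block is symmetric and traceless, so $u$ has width $m(m+3)/2$. For example, $b=3R^2$ gives width $9$ in every dimension.

**Proposition 3.3 (Unbiased sketch with nonnegative weights).** *If $b>R^2$, then for all $x,w\in\mathbb B$,*
$$
u(x)^\top u(w)\ge0,\qquad \mathbb E\,u(x)^\top u(w)=(x^\top w+b)^2,\qquad \mathbb E\bigl(u(x)^\top u(w)\bigr)^2\le81(R^2+b)^4 .
$$

*Proof.* Rescale to $R=1$. Put $y'=Hw/\sqrt m$, $t=y^\top y'$, $A=\|x\|^2$ and $A'=\|w\|^2$. Since $(1-\lambda^2)/m=\lambda^2$, the terms in $\|y\|^2\|y'\|^2$ cancel, leaving
$$
u(x)^\top u(w)=(b-\lambda A)(b-\lambda A')+\lambda\|y\|^2(b-\lambda A')+\lambda\|y'\|^2(b-\lambda A)+2bt+(1-\lambda^2)t^2. \tag{3}
$$
The first three terms have total mean $b^2-\lambda^2AA'$. Also $\mathbb Et=x^\top w$ and $(1-\lambda^2)\mathbb Et^2=(x^\top w)^2+\lambda^2AA'$. This proves unbiasedness.

Using $A,A'\le1$ and $\|y\|^2+\|y'\|^2\ge2|t|$, expression (3) is at least
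$$
(b-\lambda)^2-2\bigl(b-\lambda(b-\lambda)\bigr)|t|+(1-\lambda^2)t^2 .
$$
The choice of $m$ gives $b(1-\lambda)\ge1+\lambda$, so
$$
(b-\lambda)(1-\lambda^2)-\bigl(b-\lambda(b-\lambda)\bigr)=\lambda\bigl[b(1-\lambda)-(1+\lambda)+\lambda^2\bigr]\ge0 .
$$
Hence $b-\lambda(b-\lambda)\le(b-\lambda)\sqrt{1-\lambda^2}$, and (3) is at least $\bigl(b-\lambda-\sqrt{1-\lambda^2}\,|t|\bigr)^2\ge0$.

Each coordinate of $u(x)$ has degree at most two in $H$. Thus $(\mathbb E\|u(x)\|^4)^{1/2}\le\sum_i\|u_i(x)\|_4^2\le9(A+b)^2$. Cauchy–Schwarz gives the last claim. ∎

### 3.4 Step 4: Pooling draws when bias is allowed

For small $\varepsilon$, a draw of $\phi$ is negligible at most points, so several draws can share a coordinate.

**Proposition 3.4 (Pooled radial feature).** *Let $0<\tau\le1$ and $J=1+\lfloor\tau L/2^{\ell+1}\rfloor$. For independent copies $\phi_j$, put $\bar\phi=J^{-1/2}\sum_{j=1}^J\phi_j$. Then*
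$$
|\mathbb E\,\bar\phi(x)\bar\phi(w)-f(r)|\le\tau/2,\qquad \mathbb E\,\bar\phi(x)^2\bar\phi(w)^2\le C/\tau .
$$

*Proof.* The bias is $(J-1)\mathbb E\phi(x)\,\mathbb E\phi(w)\le\tau/2$. The moments $m_i=\mathbb E\phi(x)^i$ satisfy $m_1^2\le2^\ell/L$, $m_2=1$, $m_4\le L$ and $m_3\le\sqrt{m_2m_4}\le\sqrt L$. Since $\tau L/2^{\ell+1}\le J\le2L$,
$$
\mathbb E\bar\phi(x)^4\le m_4/J+4m_3m_1+3+6Jm_1^2+J^2m_1^4\le C/\tau .
$$
Cauchy–Schwarz finishes the proof. ∎

## 4 Approximation Guarantees and Their Limits

### 4.1 The optimal width

**Theorem 4.1 (Minimax width).** *There are $c,\tau_0>0$, depending only on $q$ and $\alpha$, with the following property. Let $b\ge0$, $0<\varepsilon\le R^2$ and $d^{-1/2}\le\tau\le\tau_0$. Every feature map of width $M$ and error $\tau$ for the kernel (1) satisfies the applicable bounds below.*

| | Class of maps | Lower bound |
|---|---|---|
| (a) | all | $M\ge c\,\tau^{-2}$ |
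| (b) | nonnegative weights | $M\ge c\,\tau^{-2}\min\{\Delta,\tau^{-1}\}$ |
| (c) | nonnegative weights and unbiased | $M\ge c\,\tau^{-2}\Delta$ |

*Bound (a) is attained up to a constant by an unbiased map. Bounds (b) and (c) are attained up to constants if $q=0$, and up to constants depending also on $b/R^2$ if $b>R^2$.*

For the Yat-kernel with $b>R^2$, requiring nonnegative weights thus multiplies the optimal unbiased width by $\Theta(R^2/\varepsilon)$. Bias improves the order only when $\tau\gg\varepsilon/R^2$, and the optimal error then decays as $M^{-1/3}$. The lower bounds use only points of norm $R$, so they also hold on the sphere.

Part (a) is the baseline for comparison. For unbiased maps it is a rank bound of the kind proved by Otsuka et al. (2026). The new content is (b) and (c).

*Proof of the upper bounds.* For (a), use the radial sampler of Bouhsine (2026) with a fresh product sketch (Kar and Karnick, 2012) in each coordinate. Draw $t$ from the Gamma law of shape $\alpha$ and rate $\varepsilon$, then $\omega\sim\mathcal N(0,2tI)$, a uniform phase $\vartheta$, and standard Gaussian vectors $g_1,\dots,g_q$. The scalar feature
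$$
\sqrt2\,\varepsilon^{-\alpha/2}\cos(\omega^\top x+\vartheta)\prod_{i=1}^q g_i^\top(x,\sqrt b)
$$
is unbiased and has $\mathbb E\widehat k^2\le4\cdot3^q\kappa^2$. Average $O(\tau^{-2})$ draws.

For (c), tensor $\varepsilon^{-\alpha/2}\phi$ with $q/2$ independent copies of $u$. This map is unbiased, has nonnegative weights, and satisfies $\mathbb E\widehat k^2\le9^qL\kappa^2\le C\Delta\kappa^2$. Its width depends only on $q$ and $b/R^2$. Average $O(\Delta\tau^{-2})$ draws.

For (b), replace $\phi$ by $\bar\phi$. The bias is at most $\tau\kappa/2$ and the second moment is at most $C\kappa^2/\tau$, so $O(\tau^{-3})$ draws suffice. Use the narrower of this map and the previous one. ∎

The lower bounds follow from an inequality that does not refer to the kernel. Let $F_1,F_2,\dots:\mathbb R^n\to\mathbb R^M$ be an exchangeable sequence of jointly measurable random maps. Let $X$ be an independent standard Gaussian vector, and assume $\mathbb E\|F_1(X)\|^2<\infty$. Define
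$$
\mu_i=\mathbb E_XF_i(X),\qquad A_i=\mathbb E_X[F_i(X)X^\top],\qquad B_i=A_i^\top A_i,\qquad a_j=\mathbb E\|F_1^{=j}\|_2^2,
$$
and write $a_{\ge j}=\sum_{i\ge j}a_i$. Put
$$
a=\tfrac12a_1-a_{\ge2},\qquad \sigma^2=\mathbb E\|B_1\|_F^2,\qquad \delta=\mathbb E\langle\mu_1,\mu_2\rangle .
$$

**Lemma 4.2 (Direct sum for nonnegative weights).** *Suppose $a>0$. Then $M\sigma^2\ge a^4/(4a_{\ge1}^2)$. If, in addition, almost surely $\langle F_i(x),F_j(y)\rangle\ge0$ for all $i\ne j$ and all $x,y$, then*
$$
M\sigma^2\delta\ \ge\ \frac{a^5}{128\,a_{\ge1}^2}.
$$

In the application, $F_i$ is the feature map restricted to a random cluster of radius about $\sqrt\varepsilon$. Then $a$ is of constant order, $\sigma=O(\tau)$, and $\delta$ is the mean weight between two clusters. The proof adds the features of about $1/\delta$ clusters and observes the sum through Gaussian noise. This determines the sum accurately while carrying only $O(M)$ nats of information, which the clusters must share. Dividing information among independent instances is the direct-sum method of communication complexity (Bar-Yossef et al., 2004). Here nonnegativity controls the cross terms. Appendix A has both proofs.

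### 4.2 When the modulation can be sketched

The condition $b>R^2$ in Step 3 is necessary, even for estimators that do not factor and whose variance may be infinite.

**Theorem 4.3 (Threshold for sketching).** *Let $q\ge2$ be even and $\alpha,\varepsilon>0$. Let $M_*$ be the least width of an unbiased feature map for (1) with nonnegative weights.*

- *(a) If $0<b<R^2$, then $M_*=\binom{d+q}{q}$. If $b=0$, then $M_*=\binom{d+q-1}{q}$.*
- *(b) If $b=R^2$, then $d\le M_*\le\binom{d+q}{q}$.*
- *(c) If $b>R^2$, then $M_*\le(m(m+3)/2)^{q/2}$, with $m$ as in Step 3.*

*All the upper bounds are achieved with finite variance.*

For $q=2$, the number $\binom{d+2}{2}$ is the exact-modulation dimension $d_b$ of Bouhsine (2026). When $0<b<R^2$, every unbiased map narrower than $d_b$ therefore produces negative weights with positive probability.

The upper bounds are Corollary 3.2 with $D=1$ and the tensor construction above. For the lower bounds (Appendix B), we show that unbiasedness forces the features to have an analytic version. In case (a), nonnegativity then forces every realization of $\widehat k$ to be locally divisible by the modulation, and such a multiple cannot have smaller rank. That last step is a local analogue of a theorem of D'Angelo and Lebl (2012), which extends a lemma of Huang. In case (b), the kernel vanishes only at antipodal pairs, and the obstruction is topological.

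## 5 Discussion

The cost of nonnegativity falls on nearby pairs. For $\alpha=1$, Proposition 3.1 bounds the radial second moment by $(8R^2+\varepsilon)/(r+\varepsilon)$. At distances of order $R$ this is a constant, as it is for a cosine feature. It grows to order $R^2/\varepsilon$ near the diagonal.

The results have four limits.

1. Theorem 4.1 assumes $d\ge\tau^{-2}$ and does not describe $\tau\to0$ in fixed dimension.
2. Both theorems concern a single map shared by queries and keys.
3. For $q\ge2$ and $b\le R^2$, the joint dependence of the width on $d$ and $\tau$ is not determined. At $b=R^2$, the exact value of $M_*$ also remains open.
4. The constants are not optimized, and we report no experiments.

## 6 Conclusion

The peaked Yat-kernel has an unbiased, finite-variance feature map with nonnegative weights. For $b>R^2$, the optimal width in high dimension is $\Theta(\tau^{-2}R^2/\varepsilon)$, attained by a planar radial feature and a corrected quadratic sketch. For $b<R^2$, no such map is narrower than the exact modulation feature.

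## A Proofs of the Width Lower Bounds

### Proof of Lemma 4.2

Fix an integer $N\ge1$ and a number $\nu>0$. Condition on $F_1,\dots,F_N$ until the last step. Take independent standard Gaussian vectors $X_1,\dots,X_N\in\mathbb R^n$ and $\xi\in\mathbb R^M$, and set
$$
P=\sum_iF_i(X_i),\qquad Q=\sum_iF_i(-X_i),\qquad S=P+\sqrt\nu\,\xi .
$$
Both $P$ and $Q$ have total variance $W=\sum_i\mathbb E\|F_i(X_i)-\mu_i\|^2$. For a random vector $V$, write $V^\perp=V-\mathbb E[V\mid S]$.

*The observation is accurate.* We have $\mathbb E\|P^\perp\|^2\le\mathbb E\|P-S\|^2=\nu M$ and $\mathbb E\|Q^\perp\|^2\le W$. Hence
$$
\mathbb E\langle P^\perp,Q^\perp\rangle\ge-\sqrt{\nu MW}. \tag{4}
$$

*It carries little information.* Let $\mathbf X=(X_1,\dots,X_N)$. Using $\mathcal N(\mathbb EP,\nu I)$ as a reference law for $S$,
$$
I(\mathbf X;S)\le\mathbb E\,\mathrm{KL}\bigl(\mathcal N(P,\nu I)\,\|\,\mathcal N(\mathbb EP,\nu I)\bigr)=\frac W{2\nu}.
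$$
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. This follows by testing $x\mapsto\mu^\top x$ in the Donsker–Varadhan formula. Applied to the law of $\mathbf X$ given $S$, it gives $\mathbb E\|\mathbb E[\mathbf X\mid S]\|^2\le W/\nu$.

Let $D_i$ be the covariance of $\mathbb E[X_i\mid S]$. Then $0\preceq D_i\preceq I$, so $\sum_i\|D_i\|_F^2\le\sum_i\operatorname{tr}D_i\le W/\nu$. Therefore
$$
\sum_i\operatorname{tr}(B_iD_i)\le\Bigl(\sum_i\|B_i\|_F^2\Bigr)^{1/2}\sqrt{W/\nu}. \tag{5}
$$

*Diagonal terms.* Split $F_i(X_i)=e_i+o_i$ into its even and odd parts, so that $F_i(-X_i)=e_i-o_i$. The operation $V\mapsto V^\perp$ is an $L^2$ contraction that annihilates constants. Thus
$$
\mathbb E\|e_i^\perp\|^2\le\mathbb E\|e_i-\mu_i\|^2,\qquad
\mathbb E\|o_i^\perp\|^2\ge\tfrac12\mathbb E\|(A_iX_i)^\perp\|^2-\mathbb E\|o_i-A_iX_i\|^2 .
$$
Also $\mathbb E\|(A_iX_i)^\perp\|^2=\operatorname{tr}B_i-\operatorname{tr}(B_iD_i)$. Consequently,
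$$
\mathbb E\langle F_i(X_i)^\perp,F_i(-X_i)^\perp\rangle
=\mathbb E\|e_i^\perp\|^2-\mathbb E\|o_i^\perp\|^2
\le\sum_{j\ge2}\|F_i^{=j}\|_2^2-\tfrac12\operatorname{tr}B_i+\tfrac12\operatorname{tr}(B_iD_i). \tag{6}
$$

*Cross terms.* For $i\ne j$, independence gives
$$
\mathbb E\langle F_i(X_i)^\perp,F_j(-X_j)^\perp\rangle
=\langle\mu_i,\mu_j\rangle-\mathbb E\bigl\langle\mathbb E[F_i(X_i)\mid S],\,\mathbb E[F_j(-X_j)\mid S]\bigr\rangle
\le\langle\mu_i,\mu_j\rangle. \tag{7}
$$
The subtracted term is an average of nonnegative inner products. This is the only use of the sign hypothesis.

*Conclusion.* Sum (6) and (7), and apply (4) and (5). Now average over the maps, using Cauchy–Schwarz, $\mathbb EW=Na_{\ge1}$ and $\mathbb E\operatorname{tr}B_i=a_1$. After division by $N$,
$$
a-(N-1)\delta\le\frac\sigma2\sqrt{\frac{a_{\ge1}}\nu}+\sqrt{\frac{\nu Ma_{\ge1}}N}.
$$
Taking the infimum over $\nu$ yields
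$$
a-(N-1)\delta\le\sqrt{2\sigma a_{\ge1}}\,(M/N)^{1/4}. \tag{8}
$$
For $N=1$ there are no cross terms, and (8) is the first claim.

Under the sign hypothesis, (8) holds for every $N$, which forces $\delta>0$. Choose $N=\lceil a/(2\delta)\rceil$. The left side is then at least $a/2$, so
$$
a^4/16\le4\sigma^2a_{\ge1}^2M/N\le8\sigma^2a_{\ge1}^2M\delta/a .
$$
This is the second claim. ∎

### Proof of the lower bounds in Theorem 4.1

Rescale to $R=1$, so that $\varepsilon\le1$ and $\Delta=\varepsilon^{-\alpha}$. Let $\beta=\sup|\mathbb E\widehat k-k|/\kappa$. Then $\beta\le\tau$, and $\beta=0$ for an unbiased map. Put $n=\lfloor d/2\rfloor\ge1/(3\tau^2)$. By decreasing $\tau_0$, we may assume that $n$ exceeds any required constant.

*The clusters.* Let $\theta\in(0,1/4]$ be a constant chosen below. For $u\in\mathbb S^{n-1}$ and $X\in\mathbb R^n$, define the unit vector
$$
x(u,X)=\bigl(\sqrt{1-\theta\varepsilon}\;u,\ \sqrt{\theta\varepsilon}\;X/\|X\|\bigr).
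$$
Append a zero if $d$ is odd, and interpret $0/\|0\|$ as a fixed unit vector. Draw $u_1,u_2,\dots$ uniformly and independently of each other and of $z$. Set $F_i(X)=z(x(u_i,X))/\sqrt\kappa$. These maps are exchangeable, and they satisfy the sign hypothesis whenever $z$ has nonnegative weights.

If $T$ is the cosine of the angle between $X$ and $Y$, then
$$
\frac{k(x(u,X),x(u,Y))}\kappa=\psi\bigl(\theta(1-T)\bigr),\qquad
\psi(t)=\Bigl(1-\frac{\varepsilon t}{1+b}\Bigr)^q(1+2t)^{-\alpha}.
$$
Here $\psi(0)=1$ and $c_1:=-\psi'(0)\ge2\alpha$. On $[0,1/2]$, both $|\psi'|$ and $|\psi''|$ are bounded by a constant $C_1(q,\alpha)$.

*The margin $a$.* Let $T_\rho$ be the cosine for $\rho$-correlated Gaussians, and put $\Lambda(\rho)=\sum_ja_j\rho^j$. The Hermite identity of Section 2.2 and Taylor's theorem give
$$
\bigl|\Lambda(\rho)-1+c_1\theta(1-\mathbb ET_\rho)\bigr|\le\eta:=\tau+2C_1\theta^2 .
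$$
Since $\mathbb ET_0=0$, $T_1=1$, and $1-2^{1-j}\ge1/2$ for $j\ge2$,
$$
a_{\ge1}=\Lambda(1)-\Lambda(0)\ge c_1\theta-2\eta,
$$
$$
a_{\ge2}\le2\bigl(\Lambda(1)-2\Lambda(\tfrac12)+\Lambda(0)\bigr)\le2c_1\theta\,|1-2\mathbb ET_{1/2}|+8\eta .
$$
By the law of large numbers and bounded convergence, $|1-2\mathbb ET_{1/2}|\le1/12$ for large $n$. Hence
$$
a=\tfrac12a_{\ge1}-\tfrac32a_{\ge2}\ge\tfrac14c_1\theta-13\eta\ge\tfrac12\alpha\theta-13\eta .
$$
Choose $\theta$ with $26C_1\theta\le\alpha/8$, and then $\tau_0\le1$ with $13\tau_0\le\alpha\theta/8$. This gives $a\ge\alpha\theta/4$. Also $a_{\ge1}\le\Lambda(1)\le1+\tau\le2$.

*The fluctuation $\sigma$.* For independent $X,Y$, we have $B_1=\mathbb E_{X,Y}[\langle F_1(X),F_1(Y)\rangle XY^\top]$. The entries of $XY^\top$ are orthonormal and orthogonal to constants. Bessel's inequality and $\mathbb ET_0^2=1/n$ give
$$
\sigma^2\le\mathbb E\bigl(\langle F_1(X),F_1(Y)\rangle-\psi(\theta)\bigr)^2\le2\tau^2+2C_1^2\theta^2/n\le C\tau^2 .
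$$

*The overlap $\delta$.* Points in clusters $1$ and $2$ have squared distance at least
$$
\tfrac34\|u_1-u_2\|^2\ge\tfrac34V,\qquad V=1-(u_1^\top u_2)^2\sim\mathrm{Beta}\bigl(\tfrac{n-1}2,\tfrac12\bigr).
$$
As $n\to\infty$,
$$
\mathbb EV^{-\alpha}=\frac{\Gamma(\frac{n-1}2-\alpha)\,\Gamma(\frac n2)}{\Gamma(\frac{n-1}2)\,\Gamma(\frac n2-\alpha)}\to1 .
$$
Since $k/\kappa\le(\varepsilon/r)^\alpha$, we obtain $\delta\le\beta+2(4/3)^\alpha\varepsilon^\alpha$ for large $n$.

Lemma 4.2 now gives $M\tau^2\ge c$ for every map, which is (a). For nonnegative weights it gives
$$
M\tau^2(\beta+\Delta^{-1})\ge c .
$$
Using $\beta\le\tau$ proves (b), and $\beta=0$ proves (c). ∎

## B Proof of the Sketching Threshold

**Lemma B.1 (Analytic version).** *An unbiased feature map for (1) has a version whose realizations extend to real-analytic maps $\mathbb R^d\to\mathbb R^M$. If the map has nonnegative weights on $\mathbb B$, so does this version.*

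*Proof.* The kernel is positive definite and real-analytic on $\mathbb R^d\times\mathbb R^d$. Its canonical feature $\iota(x)=k(x,\cdot)$ is therefore smooth as a Hilbert-space-valued map. For multi-indices $\mathbf j$, Cauchy's estimates give
$$
\|\partial^{\mathbf j}\iota(x)\|^2=\partial_x^{\mathbf j}\partial_w^{\mathbf j}k(x,w)\big|_{w=x}\le K^{2|\mathbf j|+2}(\mathbf j!)^2,
$$
with $K$ locally uniform in $x$. So $\iota$ is locally the sum of an absolutely convergent power series.

By unbiasedness, $\iota(x)\mapsto z(x)$ extends to an isometry from the closed span of $\iota(\mathbb B)$ into $L^2(\Omega;\mathbb R^M)$. Extend it by zero on the orthogonal complement. Composing with $\iota$ gives an $L^2$-valued extension of $z$ with local expansions
$$
\sum_{\mathbf j}c_{\mathbf j}(x-x_0)^{\mathbf j},\qquad \sum_{\mathbf j}\|c_{\mathbf j}\|_{L^2}\,\rho^{|\mathbf j|}<\infty\ \text{ for some }\rho>0 .
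$$
By Tonelli's theorem, each series almost surely converges absolutely on a cube. Cover $\mathbb R^d$ by countably many such open cubes. Almost surely, the series agree at all rational points of their overlaps, and hence on the whole overlaps. This defines the version. Nonnegativity holds for it on a countable dense set of pairs, and so everywhere on $\mathbb B^2$. ∎

Use this version from now on.

### Proof of the lower bound in Theorem 4.3(a)

Since $0\le b<R^2$ and $d\ge2$, there are nonzero interior points with $x^\top w=-b$. Near such a pair, $t=x^\top w+b$ has nonzero gradient. Complete it to analytic coordinates $(t,y)$ on a small box in which $x$ and $w$ remain nonzero and interior. Put $H_i(y)=\partial_t^i\widehat k(0,y)/i!$.

*Every realization vanishes to order at least $q$.* For fixed $y$, nonnegativity and Fatou's lemma give
$$
\mathbb E\liminf_{N\to\infty}N^q\,\widehat k(1/N,y)\le\lim_{N\to\infty}N^qk(1/N,y)<\infty .
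$$
Hence $H_i(y)=0$ almost surely for each $i<q$. By continuity and a countable dense set of $y$, almost surely $H_i\equiv0$ for all $i<q$.

With positive probability $\widehat k\not\equiv0$. Fix such a realization. By the identity theorem, some $H_j$ is not identically zero. Take the least such $j$, so $j\ge q$. Choose a point $(x_0,w_0)$ on $\{t=0\}$ where $H_j\ne0$. Near it,
$$
\widehat k(x,w)=(x^\top w+b)^jH(x,w),
$$
with $H$ analytic and $H(x_0,w_0)\ne0$.

*Rescaling removes $H$.* For $\xi\in w_0^\perp$, $\eta\in x_0^\perp$ and $\xi_0,\eta_0\in\mathbb R$, set
$$
x_h=x_0+h\xi+h^2\xi_0\frac{w_0}{\|w_0\|^2},\qquad w_h=w_0+h\eta+h^2\eta_0\frac{x_0}{\|x_0\|^2}.
$$
Then $x_h^\top w_h+b=h^2(\xi_0+\eta_0+\xi^\top\eta)+O(h^3)$. As $h\to0$,
$$
h^{-2j}\,\widehat k(x_h,w_h)\longrightarrow H(x_0,w_0)\,(\xi_0+\eta_0+\xi^\top\eta)^j .
$$
The left side has rank at most $M$ as a kernel in $(\xi_0,\xi)$ and $(\eta_0,\eta)$. So does the limit, because its minors of order $M+1$ are limits of vanishing minors.

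*The rank of the limit.* The pairing $\xi^\top\eta$ on $w_0^\perp\times x_0^\perp$ has left kernel $w_0^\perp\cap\operatorname{span}(x_0)$. Its rank is therefore $e=d-1$ if $b>0$, and $e=d-2$ if $b=0$. In suitable bases,
$$
\xi_0+\eta_0+\xi^\top\eta=(1,\xi_0,\xi_1,\dots,\xi_e)\cdot(\eta_0,1,\eta_1,\dots,\eta_e).
$$
The multinomial expansion of its $j$-th power has $\binom{e+1+j}{j}$ terms with nonzero coefficients. The monomials on each side are distinct, hence linearly independent. Thus
$$
M\ge\binom{e+1+j}{j}\ge\binom{e+1+q}{q},
$$
which is the claimed bound in both cases. ∎

### Proof of the lower bound in Theorem 4.3(b)

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997). Let $\Theta\not\equiv0$ be analytic on a compact connected real-analytic manifold $Y_0$. There is a finite composition $\pi:Y\to Y_0$ of blow-ups with smooth, nowhere dense centers such that $\Theta\circ\pi$ is locally a monomial times a nonvanishing analytic function. In particular, $Y$ is a compact manifold and $\pi$ is a diffeomorphism over a dense open set. So $\pi$ has degree one modulo $2$.

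On the sphere $\|x\|=R$ we have $k(x,-x)=0$. Unbiasedness, nonnegativity and continuity give, almost surely, $z(x)\perp z(-x)$ on the whole sphere. Fix such a realization that is not identically zero on the sphere.

The function $\Theta(x)=\|z(x)\|^2\|z(-x)\|^2$ is even and analytic. It is not identically zero, since the sphere is connected. Resolve it on $Y_0=\mathbb{RP}^{d-1}$. Pull back the double cover by the sphere to obtain a double cover $\widetilde Y\to Y$, with involution $y\mapsto-y$. Let $\zeta:\widetilde Y\to\mathbb R^M$ be the pullback of $z$.

*The direction of $\zeta$ extends across its zeros.* In local coordinates $t$, the nonnegative function $\|\zeta\|^2$ divides a monomial. By unique factorization of convergent power series, it equals $t^{2\mathbf j}$ times a nonvanishing function. Every coordinate of $\zeta$ is then $O(|t^{\mathbf j}|)$, and hence divisible by $t^{\mathbf j}$. So $\zeta=t^{\mathbf j}\zeta_0$ with $\zeta_0$ analytic and $\zeta_0(0)\ne0$.

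For $t,t'$ near $0$ we have $\zeta_0(t)^\top\zeta_0(t')>0$, while nonnegative weights give
$$
t^{\mathbf j}(t')^{\mathbf j}\,\zeta_0(t)^\top\zeta_0(t')\ge0 .
$$
Thus $t^{\mathbf j}$ does not change sign. It follows that $\zeta/\|\zeta\|$ extends to a continuous unit-vector map $\mathbf n$ on all of $\widetilde Y$.

*The topological obstruction.* By continuity, $\mathbf n(y)\perp\mathbf n(-y)$. Hence $\mathbf n(y)-\mathbf n(-y)$ is a continuous, odd, nowhere-zero map to $\mathbb R^M$. Equivalently, it is a nowhere-zero section of the sum of $M$ copies of the pulled-back tautological line bundle. The top Stiefel–Whitney class of that sum must vanish. This class is $\pi^*(\chi^M)$, where $\chi$ generates $H^1(\mathbb{RP}^{d-1};\mathbb Z/2)$.

If $M\le d-1$, then $\pi^*(\chi^{d-1})=0$. But $\chi^{d-1}$ is the nonzero top class and $\pi$ has degree one modulo $2$, a contradiction. Therefore $M\ge d$. ∎
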